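# A ONE-STEP ENERGY PROOF FOR INEXACT UZAWA ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bacuta's convergence theorem for the inexact Uzawa method for symmetric, coercive saddle point problems on Hilbert spaces under the inf-sup condition. The hypotheses, the error norm, and the convergence factor are the original ones, and the inner solver may be nonlinear and may change at each step. The proof tests the pressure update with the new pressure error and applies the Cauchy–Schwarz inequality. The same estimate gives contraction in the same norm whenever the relative error $\delta$ of the inner solver satisfies $0<\delta<\min\{1/3,(2-\alpha M^2)/(2+\alpha M^2)\}$. Here $\alpha>0$ is the relaxation parameter and $M$ is the norm of the constraint form.

**Key words.** inexact Uzawa algorithm, saddle point system, energy estimate, augmented Lagrangian method

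**AMS subject classifications.** 65F10, 65N22

## 1. Introduction

In this paper, we simplify the proof of the central result of Bacuta [1], the convergence theorem for the inexact Uzawa method and its multilevel version [1, Theorems 4.2 and 6.2]. We first describe the problem and then compare our argument with earlier ones.

Let $\mathbf V$ and $P$ be real Hilbert spaces of any dimension, with inner products $a(\cdot,\cdot)$ and $(\cdot,\cdot)$ and norms $|\cdot|$ and $\|\cdot\|$. Let $b$ be a bilinear form on $\mathbf V\times P$ with

$$
m:=\inf_{q\ne0}\sup_{\mathbf v\ne0}\frac{b(\mathbf v,q)}{|\mathbf v|\,\|q\|}>0,\qquad
M:=\sup_{q\ne0}\sup_{\mathbf v\ne0}\frac{b(\mathbf v,q)}{|\mathbf v|\,\|q\|}<\infty. \tag{1.1}
$$

Define $A:\mathbf V\to\mathbf V^*$, $B:\mathbf V\to P$, and $B^*:P\to\mathbf V^*$ by $\langle A\mathbf u,\mathbf v\rangle=a(\mathbf u,\mathbf v)$ and $(B\mathbf v,q)=\langle B^*q,\mathbf v\rangle=b(\mathbf v,q)$. Given $\mathbf f\in\mathbf V^*$ and $g\in P$, we seek $(\mathbf u,p)\in\mathbf V\times P$ with

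$$
A\mathbf u+B^*p=\mathbf f,\qquad B\mathbf u=g. \tag{1.2}
$$

As for the Stokes system, we call $\mathbf u$ the velocity and $p$ the pressure.

The inexact Uzawa method [3, 5] alternates a velocity correction, computed with relative error at most $\delta$, and a pressure update with step $\alpha$. Bacuta's theorem gives an explicit convergence factor $r<1$ in a weighted norm, provided that

$$
0<\alpha<\frac2{M^2},\qquad 0<\delta<\frac{1-\gamma}{1-\gamma+2\alpha M^2}, \tag{1.3}
$$

where $\gamma:=\max\{|1-\alpha m^2|,|1-\alpha M^2|\}$. The full statement is Theorem 3.3 below.

The proof in [1] follows Bramble, Pasciak, and Vassilev [3]. After two lemmas on the Schur complement and on dual norms, it bounds the two errors separately and majorizes them by powers of a $2\times2$ matrix. It then symmetrizes this matrix and studies its largest eigenvalue as a function of $\delta$.

Thresholds independent of $m$ have been obtained by other arguments. In finite dimensions, Cheng [4] reached $\delta<1/3$ for $\alpha=M=1$; see also Hu and Zou [7]. Bacuta [2] carried the threshold $1/3$ to Hilbert spaces using spectral results for Schur complements. (For [4] and [2] we rely on [1, Remark 4.5] and on the author's announcement, respectively.) Ito, Xiang, and Zou [8] analyze a related algorithm in a norm involving the residual, using a singular value decomposition and a symmetric block matrix.

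Our proof estimates one scalar energy over one step. It needs no majorizing recursion, no operator norm or spectral theory, and no formula for $r$ or study of its dependence on $\delta$. Both (1.3) and the threshold $1/3$ for $\alpha\le1/M^2$ follow from this one estimate. The weight in the energy is due to [1, 3], and neither threshold is new. The proof in [1] is already elementary; our gain is a direct argument with fewer ingredients, which also makes a separate analysis for $1/3$ unnecessary.

Section 2 contains the one preliminary fact that we need. Section 3 proves the theorem. Section 4, which is not used in that proof, recovers the rates in [1] for the exact and augmented Lagrangian methods.

## 2. The abstract setting

By the Riesz representation theorem, $A$ is an isometry of $\mathbf V$ onto $\mathbf V^*$. We put $T:=A^{-1}B^*$, so that

$$
a(Tq,\mathbf v)=b(\mathbf v,q)=(B\mathbf v,q),\qquad \mathbf v\in\mathbf V,\ q\in P.
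$$

**Lemma 2.1.** *The infimum and supremum of $|Tq|/\|q\|$ over $q\neq0$ are $m$ and $M$. Problem (1.2) has exactly one solution.*

*Proof.* The first claim is (1.1), because $|Tq|=\sup_{\mathbf v\neq 0}a(Tq,\mathbf v)/|\mathbf v|$. Problem (1.2) says that $\mathbf u=A^{-1}\mathbf f-Tp$ and

$$
a(Tp,Tq)=\langle\mathbf f,Tq\rangle-(g,q)\qquad\text{for all } q\in P.
$$

The left side is an equivalent inner product on $P$, so the Riesz theorem gives a unique $p$. ∎

## 3. Inexact Uzawa method

Fix $\alpha>0$ and $\delta\in(0,1)$.

**Algorithm 3.1** (inexact Uzawa method). *Start from any $(\mathbf u_0,p_0)\in\mathbf V\times P$. For $k\ge1$, form the residual $\phi_k=\mathbf f-A\mathbf u_{k-1}-B^*p_{k-1}$ and set*

$$
\mathbf u_k=\mathbf u_{k-1}+C_k(\phi_k),\qquad p_k=p_{k-1}+\alpha(B\mathbf u_k-g),
$$

*where $C_k(\phi_k)$ is any element of $\mathbf V$ such that*

$$
|C_k(\phi_k)-A^{-1}\phi_k|\le\delta\|\phi_k\|_{\mathbf V^*}. \tag{3.1}
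$$

This includes [1, Algorithm 4.1], where $C_k$ does not depend on $k$. It also includes the multilevel method [1, Algorithm 6.1], where $C_k$ takes values in a subspace $\mathbf V_k$.

Write $e_k^{\mathbf u}=\mathbf u-\mathbf u_k$ and $e_k^p=p-p_k$, and define

$$
\theta:=\frac{\delta}{1+\delta},\qquad
N_k:=\Big(\theta|e_k^{\mathbf u}|^2+\frac1\alpha\|e_k^p\|^2\Big)^{1/2},\qquad
c(\lambda):=\frac{\delta(1+\lambda)}{\lambda-\delta}\quad(\lambda>\delta).
$$

**Lemma 3.2.** *If $\lambda>\delta$ and*

$$
|1-t|+c(\lambda)\,t\le\lambda\qquad\text{for all }t\in[\alpha m^2,\alpha M^2], \tag{3.2}
$$

*then $N_k\le\lambda N_{k-1}$ for every $k\ge1$.*

*Proof.* Denote the errors at step $k-1$ by $\mathbf e,q$ and those at step $k$ by $\mathbf e',q'$. Put $x=|\mathbf e|$, $y=|Tq|$, $x'=|\mathbf e'|$, and $y'=|Tq'|$. Since $A^{-1}\phi_k=\mathbf e+Tq$ and $C_k(\phi_k)=\mathbf e-\mathbf e'$, condition (3.1) gives

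$$
|\mathbf e'+Tq|\le\delta(x+y),\qquad\text{and hence}\qquad x'\le\delta x+(1+\delta)y. \tag{3.3}
$$

Testing the pressure update $q'=q+\alpha B\mathbf e'$ with $q'/\alpha$ gives

$$
N_k^2=\theta x'^2+a(\mathbf e'+Tq,Tq')+\psi(q,q'), \tag{3.4}
$$

where $\psi$ is the symmetric form $\psi(q,q'):=\alpha^{-1}(q,q')-a(Tq,Tq')$.

For $0\neq z\in P$, Lemma 2.1 allows the choice $t=\alpha|Tz|^2/\|z\|^2$ in (3.2). Thus, for all $z\in P$,

$$
|\psi(z,z)|\le H(z):=\frac\lambda\alpha\|z\|^2-c(\lambda)|Tz|^2 .
$$

By polarization, $4\psi(q,q')\le H(q+q')+H(q-q')=2H(q)+2H(q')$. Replacing $(q,q')$ by $(sq,q'/s)$ and taking the infimum over $s>0$, we get $\psi(q,q')\le hh'$, where $h=H(q)^{1/2}$ and $h'=H(q')^{1/2}$. Inserting this bound and (3.3) into (3.4) yields

$$
N_k^2\le\theta\delta\,xx'+\delta\,yx'+\delta\,xy'+\delta\,yy'+hh'. \tag{3.5}
$$

Let $\tau=(\lambda-\delta)/(1+\delta)>0$. Then $\theta\delta+\delta\tau=\theta\lambda$ and $\delta/\tau+\delta=c(\lambda)$, so

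$$
\begin{aligned}
\lambda N_{k-1}^2&=\theta\delta\,x^2+(\delta/\tau)\,y^2+\delta\tau\,x^2+\delta\,y^2+h^2,\\
\lambda N_k^2&=\theta\delta\,x'^2+\delta\tau\,x'^2+(\delta/\tau)\,y'^2+\delta\,y'^2+h'^2 .
\end{aligned}
$$

Each of the five terms in (3.5) is the geometric mean of the corresponding terms in these two sums. The Cauchy–Schwarz inequality therefore gives $N_k^2\le\lambda N_{k-1}N_k$. ∎

To state the theorem in its original form, choose $w_1,w_2>0$ with $w_1/w_2=\alpha\delta/(1+\delta)$, and let

$$
\|E_k\|_w^2:=w_1|e_k^{\mathbf u}|^2+w_2\|e_k^p\|^2,\qquad
\mathbf M:=\begin{pmatrix}\delta&M(1+\delta)\\ \alpha M\delta&\gamma+\alpha M^2\delta\end{pmatrix}.
$$

Note that $\|E_k\|_w^2=\alpha w_2N_k^2$. The matrix is needed only to name the convergence factor.

**Theorem 3.3** (Bacuta [1, Theorems 4.2 and 6.2]). *Assume (1.3), and let $r$ be the spectral radius of $\mathbf M$. Then $0<r<1$, Algorithm 3.1 converges to $(\mathbf u,p)$, and*

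$$
\|E_k\|_w\le r^k\|E_0\|_w,\qquad k=1,2,\ldots. \tag{3.6}
$$

*Proof.* The characteristic polynomial of $\mathbf M$ is

$$
\chi(\lambda)=(\lambda-\delta)(\lambda-\gamma)-\alpha M^2\delta(1+\lambda).
$$

Since $\chi(\delta)<0$, it has one root on each side of $\delta$. The sum of the roots is positive, so the larger root is $r$. The bound on $\delta$ in (1.3) says that $\chi(1)>0$, and hence $\delta<r<1$. The equation $\chi(r)=0$ reads

$$
\gamma+c(r)\,\alpha M^2=r.
$$

Since $|1-t|\le\gamma$ and $t\le\alpha M^2$ on $[\alpha m^2,\alpha M^2]$, condition (3.2) holds with $\lambda=r$. Lemma 3.2 gives (3.6). ∎

The last step maximizes the two terms in (3.2) separately. This is the only reason why $m$ enters the threshold in (1.3). Keeping the terms together gives the following result.

**Corollary 3.4.** *Suppose that $0<\alpha<2/M^2$ and*

$$
0<\delta<\min\Big\{\frac13,\ \frac{2-\alpha M^2}{2+\alpha M^2}\Big\}. \tag{3.7}
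$$

*Then there is $\lambda<1$, depending only on $\alpha,\delta,m,M$, such that $\|E_k\|_w\le\lambda^k\|E_0\|_w$ for all $k\geq1$.*

*Proof.* Put $c=c(1)=2\delta/(1-\delta)$. Condition (3.7) says that $c<1$ and $(1+c)\alpha M^2<2$. Therefore

$$
|1-t|+ct=\max\{1-(1-c)t,\ (1+c)t-1\}<1
$$

on the compact interval $[\alpha m^2,\alpha M^2]$. By continuity, (3.2) holds for some $\lambda\in(\delta,1)$. ∎

*Remark 3.5.* The bound (3.6) can be attained. Take $\mathbf V=P=\mathbb R$, $b(v,q)=Mvq$, $1\le\alpha M^2<2$, and $C_k=(1+\delta)A^{-1}$. Then $\gamma=\alpha M^2-1$, and each step multiplies the error vector by $-\mathbf M$. The initial error $(M(1+\delta),\,r-\delta)^T$ is an eigenvector of $\mathbf M$ for $r$, so it gives equality in (3.6). Moreover, $r=1$ when $\delta=(2-\alpha M^2)/(2+\alpha M^2)$. Thus the threshold in (3.7) cannot be raised in general when $\alpha M^2\ge1$.

*Remark 3.6.* One half of (3.2), namely $(1+c(\lambda))\alpha M^2\le1+\lambda$, has a counterpart in [8, (3.13)]. There it is obtained by applying Young's inequality with a free parameter to a block matrix. For $\alpha M^2<1$, analyses in the residual norm allow some values $\delta>1/3$; compare [8, (3.17)]. Corollary 3.4 does not cover those values, which also lie outside (1.3).

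## 4. Exact and augmented Lagrangian Uzawa algorithms

We now recover Theorems 2.5, 3.2, and 3.3 of [1]. We claim no novelty in this section. The augmented method goes back to Fortin and Glowinski [6], and Park [9, section 5] gives a short variational proof of identity (4.1) below in finite dimensions. For $\rho\ge0$, put

$$
a_\rho(\mathbf u,\mathbf v)=a(\mathbf u,\mathbf v)+\rho(B\mathbf u,B\mathbf v),\qquad
A_\rho=A+\rho B^*B,\qquad S_\rho=BA_\rho^{-1}B^*,
$$

and let $m_\rho^2=(\rho+m^{-2})^{-1}$ and $M_\rho^2=(\rho+M^{-2})^{-1}$.

**Algorithm 4.1** (augmented Lagrangian method; the classical Uzawa method if $\rho=0$). *Start from any $p_0\in P$. For $k\ge1$, set*

$$
\mathbf u_k=A_\rho^{-1}(\mathbf f+\rho B^*g-B^*p_{k-1}),\qquad p_k=p_{k-1}+\alpha(B\mathbf u_k-g).
$$

**Theorem 4.2.** *We have*

$$
S_\rho=(\rho I+S_0^{-1})^{-1}, \tag{4.1}
$$

*and $m_\rho,M_\rho$ are the constants (1.1) for the inner product $a_\rho$. For Algorithm 4.1 with $\alpha>0$, the following hold.*

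(i) *$a_\rho(e_k^{\mathbf u},e_k^{\mathbf u})^{1/2}\le M_\rho\|e_{k-1}^p\|$ and $\|e_k^p\|\le\|I-\alpha S_\rho\|\,\|e_{k-1}^p\|$.*

(ii) *$\|I-\alpha S_\rho\|=\max\{|1-\alpha m_\rho^2|,|1-\alpha M_\rho^2|\}$. For $\alpha<2/M_\rho^2$, this factor is less than one and the algorithm converges.*

(iii) *For $\alpha=1/M_\rho^2$, the factor is $(1-m^2/M^2)/(1+\rho m^2)$.*

(iv) *The factor is smallest for $\alpha=2/(m_\rho^2+M_\rho^2)$, where it equals $(1-m^2/M^2)/(1+2\rho m^2+m^2/M^2)$.*

*Proof.* The inner product $a_\rho$ is equivalent to $a$. With $T_\rho=A_\rho^{-1}B^*$, we have $(S_\rho q,z)=a_\rho(T_\rho q,T_\rho z)$. The extreme spectral values of a bounded symmetric operator are the infimum and supremum of its Rayleigh quotient. By Lemma 2.1, those of $S_\rho$ are the squares of the constants (1.1) for $a_\rho$. Next,

$$
a_\rho(Tq,\mathbf v)=b(\mathbf v,q)+\rho(S_0q,B\mathbf v)=b(\mathbf v,(I+\rho S_0)q),
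$$

so $T=T_\rho(I+\rho S_0)$. Applying $B$ gives $S_\rho=S_0(I+\rho S_0)^{-1}$, which is (4.1). The spectrum of $S_\rho$ is therefore the image of that of $S_0$ under the increasing map $s\mapsto s/(1+\rho s)$. Its extreme values are $m_\rho^2$ and $M_\rho^2$.

By (1.2), $A_\rho\mathbf u+B^*p=\mathbf f+\rho B^*g$. Hence $e_k^{\mathbf u}=-T_\rho e_{k-1}^p$ and $e_k^p=(I-\alpha S_\rho)e_{k-1}^p$. This proves (i), and also (ii), since the norm of a symmetric operator is its spectral radius. The maximum in (ii) is smallest when $1-\alpha m_\rho^2=\alpha M_\rho^2-1$. Substitution gives (iii) and (iv). ∎

## 5. Conclusion

Under (1.1), convergence of the inexact Uzawa method follows from the energy identity (3.4) and the Cauchy–Schwarz inequality whenever the scalar condition (3.2) holds for some $\lambda\in(\delta,1)$. Bounding the two terms of that condition separately gives Bacuta's theorem, with its original norm and factor. Bounding them together gives contraction in the same norm under the threshold (3.7), which does not involve the inf-sup constant.
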